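\documentclass[onecolumn,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\nrm}[1]{\|#1\|_{L^2}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\mmse}{mmse}
\allowdisplaybreaks

\title{Hard of Hearing, Easy to Code:\\
Rank-1 Linear Relaying Is First-Order Energy-Optimal as the Source--Relay Gain Vanishes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rank-1 linear codes for the Gaussian relay channel have been studied because they are simple. We ask whether they are ever as good as arbitrary codes, and show that they are to first order when the source--relay link is weak. Let $a$ and $b$ be the source--relay and relay--destination gains, relative to the direct link. As $a\to0$, uniformly in $b$, the minimum energy-per-bit over all strictly causal relay codes is $2\ln2\,[1-a^2g(ab)+o(a^2)]$, where $g(c)=\sup_{x>0}\{1-\ln(1+x)/x-x/(2c^2)\}$. An explicit rank-1 linear code attains this expansion. We also find the infinite-bandwidth capacity to first order in $a^2$, in closed form. The main step is a converse that replaces an arbitrary codebook by a covariance matrix and an arbitrary relay by a triangular matrix, with a relative error that does not depend on the blocklength.
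\end{abstract}

\section{Introduction}
A low-power transmitter may have a helper that is well placed to talk to the destination but poorly placed to listen. Such a relay cannot decode anything that the destination could not, and what it receives is almost entirely noise. A designer would like to know how much energy this relay can save, and how elaborate it must be to do so.

El Gamal, Mohseni, and Zahedi~\cite{EMZ} bounded the minimum energy-per-bit of the Gaussian relay channel and observed that linear relaying can beat more sophisticated schemes. Kosut, Effros, and Langberg~\cite{KEL} studied linear codes whose transmit covariance has rank 1, and used a differential equation to construct good codes of high dimension. In their work linearity and rank 1 are restrictions, accepted in exchange for low complexity. Here we ask whether there is a regime in which the relay is useful and these restrictions cost nothing.

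Our main result is that they cost nothing to first order in the source--relay power gain $a^2$, whatever the relay--destination gain $b$. No code can save more than a fraction $a^2$ of the energy of direct transmission. We show that the best possible saving is $a^2g(ab)+o(a^2)$ as $a\to0$, and that a rank-1 linear code achieves it. The function $g$ vanishes for $ab\le1$ and increases to $1$ as $ab\to\infty$. The result is asymptotic, and we make no claim of exact optimality at any fixed $a>0$.

Section~\ref{sec:problem} describes the problem and the earlier bounds. Section~\ref{sec:main} states the results and reduces them to one inequality. That inequality is proved through a sequence of lemmas in Sections~\ref{sec:split} and~\ref{sec:matrix}.

\section{Problem Description}\label{sec:problem}

\emph{Notation:} Information is measured in nats. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_*$ for the sum of the singular values. For random vectors, $\nrm{\xi}=(\bbE\|\xi\|^2)^{1/2}$ and $\mmse(\xi|J)=\nrm{\xi-\bbE[\xi|J]}^2$.

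Over $n$ channel uses, the source sends $X\in\bbR^n$ and the relay sends $X_r\in\bbR^n$. The relay and the destination observe
\begin{equation}\label{channel}
Y_r=aX+Z_r,\qquad Y=X+V+Z,\qquad\text{where } V=bX_r.
\end{equation}
Here $a,b>0$, and $Z_r,Z$ are standard Gaussian vectors, independent of each other and of $X$. In a code with $M$ equally likely messages, $X$ is a function of the message, $X_{ri}$ is a function of $Y_{r1},\ldots,Y_{r,i-1}$, and the decoder is a function of $Y$.

As in~\cite{KEL}, the energy-per-bit of a code is the largest value of $\|X\|^2$ plus the largest value of $\|X_r\|^2$, divided by $\log_2M$. The minimum energy-per-bit $\calE^*$ is the infimum of its upper limits along sequences of codes with vanishing error probability. If the upper limit is finite then $M\to\infty$, since codewords of bounded norm cannot be distinguished reliably even from $(Y_r,X+Z)$. Our converse uses only the expected energies
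\begin{equation}
P=\bbE\|X\|^2,\qquad \Pi=\bbE\|V\|^2,
\end{equation}
so it also holds if a code is charged only $P+\Pi/b^2$. Without the relay, the minimum energy-per-bit is $2\ln2$.

A rank-1 linear code acts on sub-blocks of some length $k$. In each, the source sends a standard Gaussian symbol times a fixed vector $s\in\bbR^k$, and the relay applies a strictly lower-triangular matrix $D$. For one sub-block, $P=\|s\|^2$ and
\begin{align}
\Pi&=b^2\left(a^2\|Ds\|^2+\|D\|_F^2\right),\label{linear_energy}\\
2I(X;Y)&=\ln\left(1+s^T(I+abD)^T(I+b^2DD^T)^{-1}(I+abD)s\right).\label{linear_rate}
\end{align}
Let $\calE^*_{\text{1LR}}$ be the infimum of $(P+\Pi/b^2)\ln 2/I(X;Y)$ over $k,s,D$. Then $\calE^*\le\calE^*_{\text{1LR}}$ \cite{EMZ,KEL}.

We also consider separate budgets at the two transmitters. Let $C(p,\pi)$ be the capacity under the constraints $P\le np$ and $\Pi\le n\pi$, and define
\begin{equation}
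\mathsf C(a,v)=\sup_{p>0}\frac{2C(p,vp)}{p}.
\end{equation}
By time sharing, the supremum is the limit as $p\to0$. Thus $\mathsf C(a,v)$ is the infinite-bandwidth capacity, in units of that of the direct link, when the destination receives $v$ times as much power from the relay as from the source.

\subsection{Prior Bounds}\label{sec:prior}

We describe the known bounds as $a\to0$ with $c=ab$ fixed. This subsection is not used in the proofs.

The cut-set and block-Markov bounds of~\cite{CEG} give~\cite{EMZ}
\begin{equation}
\frac{1+a^2+b^2}{(1+a^2)(1+b^2)}\le\frac{\calE^*}{2\ln2}\le\min\left\{1,\frac{a^2+b^2}{a^2(1+b^2)}\right\}.
\end{equation}
The left side is $1-a^2+O(a^4)$ and the right side is $1$. Gaussian compress-forward has rate
\begin{equation}
\frac12\ln\left(1+p+\frac{a^2p\pi}{1+p+a^2p+\pi}\right)
\le\frac12\left[\ln(1+p)+a^2\frac{p}{1+p}\,\frac{\pi}{1+\pi}\right]\le\frac12\left[p+\frac{a^4\pi}{8}\right],
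\end{equation}
where we used $\ln(1+p)\le p-\frac12(p/(1+p))^2$. Hence, even with time sharing~\cite{EMZ,ZJC}, it saves no energy once $a^2c^2\le8$. The linear codes of~\cite{EMZ,KEL} come with no matching converse.

Converses stronger than the cut-set bound were found for Gaussian relays with a separate digital link to the destination in~\cite{WBO,LO}. For the channel~\eqref{channel}, the strongest converse we know is that of El Gamal, Gohari, and Nair~\cite[Thm.~2]{EGN}. It is a maximum over parameters $\rho,\alpha,\beta$. Take $\rho=0$, $\alpha=1-a^2v/(1+v)^2$, and the larger $\beta$ that meets their constraint with equality. Letting $p\to0$ shows that their upper bound on $\mathsf C(a,v)$ is at least
\begin{equation}\label{EGN}
1+a^2\frac{v}{1+v}+O(a^4).
\end{equation}
Optimizing over $v$, their bound leaves room for a fractional energy saving of $a^2(1-1/c)^2$ when $c>1$.

\section{Main Result}\label{sec:main}

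The results are expressed through the functions
\begin{equation}
\psi(v)=1-\frac{\ln(1+2v)}{2v},\qquad g(c)=\max_{v\ge0}\left\{\psi(v)-\frac{v}{c^2}\right\},\qquad \eta(u)=-u-\ln(1-u),
\end{equation}
with $\psi(0)=0$. Let $\Psi(p,\pi)=p\,\psi(\pi/p)$, with $\Psi(0,\pi)=0$. The following lemma, proved in Appendix~\ref{app:psi}, collects their properties.

\begin{lemma}\label{lem:psi}
The function $\psi$ is increasing and concave, and $\psi(v)<v/(1+v)$ for $v>0$. We have $g(c)>0$ if and only if $c>1$. The function $\Psi$ is concave, superadditive, and nondecreasing in each argument on $[0,\infty)^2$. For $v>0$,
\begin{equation}\label{variational}
\psi(v)=\max_{0\le u<1}\left\{u-\frac{\eta(u)}{2v}\right\},
\end{equation}
and the maximum is attained at $u=2v/(1+2v)$.
\end{lemma}

Put $\delta(a)=100\,a^{13/6}\ln(1/a)$, which is $o(a^2)$.

\begin{theorem}\label{thm:energy}
For $0<a\le1/4$ and every $b>0$,
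\begin{equation}
1-a^2g(ab)-\delta(a)\le\frac{\calE^*}{2\ln2}\le\frac{\calE^*_{\text{1LR}}}{2\ln2}\le1-a^2g(ab)+5a^4.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:capacity}
For $0<a\le1/4$ and every $v>0$,
\begin{equation}
1+a^2\psi(v)-3a^4\le\mathsf C(a,v)\le1+a^2\psi(v)+\delta(a).
\end{equation}
The lower bound is achieved by rank-1 linear codes.
\end{theorem}

By Lemma~\ref{lem:psi}, the coefficient $\psi(v)$ is strictly smaller than the one in~\eqref{EGN}. Table~\ref{tab} compares the resulting energy savings. We have not optimized $\delta(a)$, and the converse is numerically informative only for extremely small $a$. When $ab\le1$, Thm.~\ref{thm:energy} says that the saving is $o(a^2)$; it does not say that the saving is zero.

\begin{table}[ht]
\centering
\caption{Fractional energy saving divided by $a^2$, as $a\to0$ with $c=ab$ fixed}\label{tab}
\begin{tabular}{l|cccc}
 & $c=1.5$ & $c=2$ & $c=4$ & $c=10$\\ \hline
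Allowed by the cut-set bound & 1 & 1 & 1 & 1\\
Allowed by \cite{EGN} (at least) & 0.11 & 0.25 & 0.56 & 0.81\\
True value $g(c)$ & 0.09 & 0.20 & 0.49 & 0.75\\
Block-Markov or Gaussian compress-forward & 0 & 0 & 0 & 0
\end{tabular}
\end{table}

The next lemma, proved in Appendix~\ref{app:code}, gives the code. Its relay only has to transmit a running weighted sum of what it has heard.

\begin{lemma}\label{lem:code}
Let $0<a\le1/4$, $v>0$, $u=2v/(1+2v)$, and $Q=a^2\eta(u)/v$. Set
\begin{equation}\label{code}
s_i=\sqrt{Q/k},\qquad D_{ij}=\frac ab\cdot\frac{2v}{k+2v(k-j)}\quad(j<i).
\end{equation}
For all large $k$, this code has $\Pi\le(1+a^4)vQ$ and $2I(X;Y)\ge Q(1+a^2\psi(v)-a^4)$.
\end{lemma}

The matrix in~\eqref{code} is the weak-link form of the construction in~\cite{KEL}. In their notation, take $\lambda=1$ and $b^2Q_1=2v$, and drop the terms of their differential equation that vanish as $a\to0$ with $ab$ fixed. What remains is $z=1$ and $r=ab/(1+b^2(Q_1-S))$, which gives this matrix. We verify its performance directly.

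For the converse, define the \emph{linear part} of an arbitrary relay at the codeword $x$ by
\begin{equation}
H(x)=\bbE[VZ_r^T|X=x],\qquad \Pi_1=\bbE\|H(X)\|_F^2 .
\end{equation}
By strict causality, $H(x)$ is strictly lower triangular. By orthogonality, $\Pi-\Pi_1=\nrm{V-H(X)Z_r}^2\ge0$.

\begin{theorem}\label{thm:converse}
Let $0<a\le1/4$. For every $n$, every $X$ taking finitely many values, and every strictly causal relay with $\Pi<\infty$,
\begin{equation}\label{converse}
2I(X;Y)\le P+a^2\Psi(P,\Pi_1)+50\,a^{7/3}\ln(1/a)\,(P+\Pi).
\end{equation}
\end{theorem}

\begin{IEEEproof}[Proof of Thms.~\ref{thm:energy} and~\ref{thm:capacity}]
We first show that
\begin{equation}\label{uniform}
2I(X;Y)\le(1+\delta(a))P+a^2\Psi(P,\Pi).
\end{equation}
If $\Pi\le a^{-1/6}P$, this follows from~\eqref{converse}. Otherwise it follows from $1-\psi(a^{-1/6})\le a^{1/6}\ln(1/a)$ and $2I(X;Y)\le2I(X;Y_r,X+Z)\le(1+a^2)P$.

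Fano's inequality, \eqref{uniform}, and the monotonicity of $\Psi$ give the upper bound in Thm.~\ref{thm:capacity}. By the definition of $g$, we have $a^2\Psi(P,\Pi)\le a^2g(ab)P+\Pi/b^2$. Hence
\begin{equation}
2I(X;Y)\le\left(1+a^2g(ab)+\delta(a)\right)(P+\Pi/b^2).
\end{equation}
Fano's inequality and $1/(1+x)\ge1-x$ now give the lower bound in Thm.~\ref{thm:energy}.

In the other direction, use the code of Lemma~\ref{lem:code} repeatedly, with $p=(1+a^4)Q/k$. This proves the lower bound in Thm.~\ref{thm:capacity}, because $(1+a^2\psi(v)-a^4)/(1+a^4)\ge d:=1+a^2\psi(v)-3a^4$. If $ab>1$, take the $v$ that attains $g(ab)$. Since $1-3a^4\le d\le1+a^2$,
\begin{equation}
\frac{\calE^*_{\text{1LR}}}{2\ln2}\le\frac{1+v/b^2}{d}=1-\frac{a^2g(ab)-3a^4}{d}\le1-a^2g(ab)+5a^4.
\end{equation}
If $ab\le1$, take $D=0$ and $s\to0$.
\end{IEEEproof}

The main term of~\eqref{converse} involves only $\Pi_1$. As a result, approximate linearity of the relay, given the codeword, is necessary for first-order optimality.

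\begin{corollary}
Fix $c>1$ and let $b=c/a$. Consider inputs and relays as in Thm.~\ref{thm:converse}, one for each $a$, such that $(P+\Pi/b^2)/(2I(X;Y))\le1-a^2g(c)+o(a^2)$ as $a\to0$. Then $\nrm{V-H(X)Z_r}^2=o(\Pi)$.
\end{corollary}

\begin{IEEEproof}
Let $v=\Pi/P$ and $v_1=\Pi_1/P$. The hypothesis and $2I(X;Y)\le(1+a^2)P$ show that $v$ is bounded. Then~\eqref{converse} gives $\psi(v_1)-v/c^2\ge g(c)-o(1)$. As $\psi(v_1)-v_1/c^2\le g(c)$, we get $v-v_1\to0$. As $g(c)>0$, $v$ is bounded away from $0$.
\end{IEEEproof}

\section{Splitting the Received Signal}\label{sec:split}

We now fix an input and a relay as in Thm.~\ref{thm:converse}. Every newly introduced noise vector is standard Gaussian and independent of all earlier variables. For $\tau\ge0$, let $R_\tau=\tau X+\sqrt\tau\,G$ be an observation of $X$ at signal-to-noise ratio (SNR) $\tau$, and put
\begin{equation}
\mu_\tau(r)=\bbE[X|R_\tau=r],\qquad \Phi_\tau(r)=\Cov(X|R_\tau=r),\qquad q(\tau)=\nrm{\mu_\tau(R_\tau)}^2.
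\end{equation}
The posterior weight of $x$ is proportional to its prior weight times $e^{r^Tx-\tau\|x\|^2/2}$. It follows that $\Phi_\tau$ is the Jacobian of $\mu_\tau$. It also follows that the sum of such observations with independent noises is a sufficient statistic for $X$, so their SNRs add.

We use the I-MMSE relation~\cite{GSV} and the formula for the derivative of the MMSE~\cite[Thm.~2]{PP}, in the form
\begin{equation}\label{immse}
2I(X;R_\tau)=\tau P-\int_0^\tau q,\qquad q'(\tau)=\bbE\|\Phi_\tau(R_\tau)\|_F^2.
\end{equation}
We also use the gradient formula of~\cite{PV}. If $\Xi$ is square integrable, $M_\theta$ is a smooth family of matrices, $S=M_\theta\Xi$, and $N$ is a noise vector, then
\begin{equation}\label{gradient}
\frac{d}{d\theta}I(\Xi;S+N)=\bbE\left[(\partial_\theta S)^T\left(S-\bbE[S|S+N]\right)\right].
\end{equation}

With some hindsight, define
\begin{equation}
K=a^{-4/3},\qquad T=1-\frac1K,\qquad \ell=\int_0^Tq(\tau)\,d\tau .
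\end{equation}
Note that $K\ge6$ and $a^2\le1/K$. The number $\ell$ measures the energy that the codebook wastes on the direct link. Since $q$ is nondecreasing,
\begin{equation}\label{q_bound}
(T-\tau)q(\tau)\le\ell\qquad(0\le\tau\le T).
\end{equation}
So an efficient codebook is hard to estimate below its design SNR, a familiar property of good codes~\cite{BS}. Since $Y$ is a function of $(Y_r,X+Z)$, \eqref{immse} also gives
\begin{equation}\label{crude}
2I(X;Y)\le(1+a^2)P-\ell .
\end{equation}

We split $Y$ into two observations. One contains most of the source signal and nothing from the relay. The other contains all of the relay signal and so little of the source signal that it can be linearized. For $\kappa\in[K,2K]$ and $t\in[0,1]$, let
\begin{align}
J_t&=\sqrt\kappa\,V+\frac{t}{\sqrt\kappa}X+N, & \beta_t&=\bbE\left[X^T(V-\bbE[V|J_t])\right],\\
U&=V-\bbE[V|X,J_t], & \nu_t&=\bbE[V|X,J_t]-\bbE[V|J_t].
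\end{align}
The vector $U$ does not depend on $t$, because $(X,J_t)$ and $(X,J_0)$ determine each other. The following lemma, proved in Appendix~\ref{app:split}, performs the split and then interpolates from $J_1$ to $J_0$.

\begin{lemma}\label{lem:split}
There is a $\kappa\in[K,2K]$ such that $\int_0^1\nrm{\nu_t}^2\,dt\le2P/K^2$ and
\begin{equation}\label{split}
2I(X;Y)\le P-\ell+2I(X;J_0)+2\int_0^1\beta_t\,dt.
\end{equation}
\end{lemma}

We fix this $\kappa$ from now on. The term $I(X;J_0)$ is the information in the relay signal taken alone, and the integral accounts for its interaction with the source signal. The next lemma, proved in Appendix~\ref{app:alone}, will make the first of these negligible. It is what limits quantization and binning at the relay.

\begin{lemma}\label{lem:alone}
$2I(X;J_0)\le8a^2\sqrt{\kappa\ell\Pi}+4a^2\ell$.
\end{lemma}

\section{From an Arbitrary Code to a Triangular Matrix}\label{sec:matrix}

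To bound $\beta_t$ we need a substitute for the covariance matrix of a linear code. The covariance of $X$ will not serve. For example, a codebook may use a cheap header to tell the relay which subspace the rest of the codeword lies in. We use instead the posterior covariance, averaged over the noise and the SNR. With $\tau_0=2/K$, let
\begin{equation}
\Gamma_\tau(x)=\bbE[\Phi_\tau(R_\tau)|X=x],\qquad w(\tau)=\frac{2(T-\tau)}{(T-\tau_0)^2},\qquad \Gamma(x)=\int_{\tau_0}^Tw(\tau)\Gamma_\tau(x)\,d\tau .
\end{equation}
Here $w$ is a probability density on $[\tau_0,T]$, and $\Gamma(x)$ is positive semidefinite. Also let $\tilde H(x)=\bbE[UZ_r^T|X=x]$. We write $\Gamma,H,\tilde H$ for these matrices evaluated at $X$. The following lemma is proved in Appendix~\ref{app:linearize}.

\begin{lemma}\label{lem:linearize}
We have
\begin{equation}\label{moments}
\bbE\tr\Gamma\le P,\qquad \tfrac12\bbE\|\Gamma\|_F^2\le(1+18/K)\ell,\qquad \bbE\|H-\tilde H\|_*\le\sqrt\kappa\,\Pi,
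\end{equation}
and, for every $t\in[0,1]$,
\begin{equation}\label{beta_bound}
\beta_t\le\bbE\tr\left[\Gamma(a\tilde H-t\tilde H\tilde H^T)\right]+8\sqrt\ell\left(\nrm{\nu_t}+\frac{2\ln K}{K}\sqrt\Pi\right).
\end{equation}
\end{lemma}

What is left is a deterministic problem, and it is the only place where causality is used. Conditioning on $J_0$ destroys triangularity, so $\tilde H$ is only close to a triangular matrix. The last lemma, proved in Appendix~\ref{app:matrix}, allows for this.

\begin{lemma}\label{lem:matrix}
Let $\Lambda,A,B$ be real $n\times n$ matrices, with $\Lambda$ positive semidefinite and $A$ strictly lower triangular. Then
\begin{equation}
\tr\left[\Lambda(2B-BB^T)\right]-\tfrac12\|\Lambda\|_F^2\le\Psi\left(\tr\Lambda,\|A\|_F^2\right)+4\|A-B\|_* .
\end{equation}
\end{lemma}

\begin{IEEEproof}[Proof of Thm.~\ref{thm:converse}]
If $\ell>a^2P$, then $2I(X;Y)\le P$ by~\eqref{crude}. So assume $\ell\le a^2P$. Apply Lemma~\ref{lem:matrix} with $\Lambda=\Gamma/a^2$, $A=H/a$, and $B=\tilde H/a$, multiply by $a^4$, and take expectations. Since $\Psi$ is homogeneous, concave, and nondecreasing, \eqref{moments} gives
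\begin{equation}
\bbE\tr\left[\Gamma(2a\tilde H-\tilde H\tilde H^T)\right]\le(1+18/K)\ell+a^2\Psi(P,\Pi_1)+4a^3\sqrt\kappa\,\Pi .
\end{equation}
The left side is twice the integral over $t$ of the first term in~\eqref{beta_bound}. Lemmas~\ref{lem:split} and~\ref{lem:alone} therefore yield
\begin{align}
2I(X;Y)-P-a^2\Psi(P,\Pi_1)
&\le\frac{18\ell}{K}+4a^2\ell+4a^3\sqrt{2K}\,\Pi+8a^2\sqrt{2K\ell\Pi}
+\frac{16\sqrt\ell}{K}\left(\sqrt{2P}+2\sqrt\Pi\ln K\right)\nonumber\\
&\le a^{7/3}\left[28P+6\Pi+\left(12+43\ln\frac1a\right)\sqrt{P\Pi}\right].
\end{align}
The second step uses $\ell\le a^2P$, $a\le1/4$, and $a^3\sqrt K=a/K=a^{7/3}$. Finally, $\sqrt{P\Pi}\le(P+\Pi)/2$ and $\ln(1/a)\ge\ln4$ give~\eqref{converse}.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{EMZ}
A.~El~Gamal, M.~Mohseni, and S.~Zahedi, ``Bounds on capacity and minimum energy-per-bit for AWGN relay channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~4, pp.~1545--1561, 2006.

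\bibitem{KEL}
O.~Kosut, M.~Effros, and M.~Langberg, ``Nobody expects a differential equation: Minimum energy-per-bit for the Gaussian relay channel with rank-1 linear relaying,'' arXiv:2401.15495, 2024.

\bibitem{CEG}
T.~Cover and A.~El~Gamal, ``Capacity theorems for the relay channel,'' \emph{IEEE Trans. Inf. Theory}, vol.~25, no.~5, pp.~572--584, 1979.

\bibitem{ZJC}
L.~Zhang, J.~Jiang, and S.~Cui, ``Compress-and-forward performance in low-SNR relay channels,'' arXiv:1003.0735, 2010.

\bibitem{WBO}
X.~Wu, L.~P. Barnes, and A.~\"Ozg\"ur, ``\,`The capacity of the relay channel': Solution to Cover's problem in the Gaussian case,'' \emph{IEEE Trans. Inf. Theory}, vol.~65, no.~1, 2019.

\bibitem{LO}
J.~Liu and A.~\"Ozg\"ur, ``Capacity upper bounds for the relay channel via reverse hypercontractivity,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~9, 2020.

\bibitem{EGN}
A.~El~Gamal, A.~Gohari, and C.~Nair, ``A strengthened cutset upper bound on the capacity of the relay channel and applications,'' \emph{IEEE Trans. Inf. Theory}, vol.~68, no.~8, 2022; arXiv:2101.11139.

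\bibitem{GSV}
D.~Guo, S.~Shamai, and S.~Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~51, no.~4, pp.~1261--1282, 2005.

\bibitem{PP}
M.~Payar\'o and D.~P. Palomar, ``Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~8, 2009; arXiv:0903.1945.

\bibitem{PV}
D.~P. Palomar and S.~Verd\'u, ``Gradient of mutual information in linear vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~52, no.~1, pp.~141--154, 2006.

\bibitem{BS}
R.~Bustin and S.~Shamai, ``MMSE of `bad' codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~2, 2013.

\bibitem{Montanari}
A.~Montanari, ``Estimating random variables from random sparse observations,'' \emph{European Trans. Telecommunications}, vol.~19, no.~4, 2008.

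\bibitem{Lehec}
J.~Lehec, ``Representation formula for the entropy and functional inequalities,'' \emph{Ann. Inst. H. Poincar\'e Probab. Statist.}, vol.~49, no.~3, 2013.

\bibitem{Bhatia}
R.~Bhatia, \emph{Matrix Analysis}. Springer, 1997.

\end{thebibliography}

\appendices

\section{Proof of Lemma~\ref{lem:psi}}\label{app:psi}

Direct integration gives
\begin{equation}
\psi(v)=\int_0^1\frac{2\theta v}{1+2\theta v}\,d\theta .
\end{equation}
Hence $\psi$ is increasing and concave, with $\psi(0)=0$ and $\psi'(0)=1$. It follows that $\psi(v)>v/c^2$ for some $v$ if and only if $c>1$. For $v>0$ the integrand is strictly concave in $\theta$, so Jensen's inequality gives $\psi(v)<v/(1+v)$.

Next, $\Psi(p,\pi)=\int_0^1\frac{2\theta p\pi}{p+2\theta\pi}\,d\theta$ is nondecreasing in each argument. It is concave because it is the perspective of $\psi$. It is homogeneous of degree one, and therefore superadditive.

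Finally, $\eta$ is convex with $\eta'(u)=u/(1-u)$. So the maximum in~\eqref{variational} occurs at $u=2v/(1+2v)$, where
\begin{equation}\label{eta_value}
\eta(u)=\ln(1+2v)-\frac{2v}{1+2v}=\int_0^{2v}\frac{x\,dx}{(1+x)^2}.
\end{equation}
Substituting gives $u-\eta(u)/(2v)=\psi(v)$.

\section{Proof of Lemma~\ref{lem:code}}\label{app:code}

Let $A=(b/a)D$ and $e=s/\sqrt Q$, a unit vector. Put $\theta_j=1-j/k$. Column $j$ of $A$ has $k-j$ equal nonzero entries, so the $j$th entry of $(I-A)^Te$ is $k^{-1/2}/(1+2v\theta_j)$. As $k\to\infty$,
\begin{align}
\|(I-A)^Te\|^2&=\frac1k\sum_{j=1}^k\frac{1}{(1+2v\theta_j)^2}\to\frac1{1+2v}=1-u,\\
\|A\|_F^2&=\frac1k\sum_{j=1}^k\frac{4v^2\theta_j}{(1+2v\theta_j)^2}\to\eta(u).
\end{align}
The integrand in~\eqref{eta_value} is at most $1/4$, so $Q\le a^2/2$. By~\eqref{linear_energy}, $\Pi\le a^2(1+a^2Q)\|A\|_F^2$. The limit of this bound is at most $(1+a^4/2)vQ$, which proves the first claim.

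For a positive definite matrix $S$ and any vector $y$, we have $y^TS^{-1}y\ge2e^Ty-e^TSe$. Take $S=I+a^2AA^T$ and $y=(I+a^2A)e$. The quadratic form in~\eqref{linear_rate} equals $Qy^TS^{-1}y$, so it is at least
\begin{equation}
Q\left[1+a^2\left(2e^TAe-\|A^Te\|^2\right)\right]=Q\left[1+a^2\left(1-\|(I-A)^Te\|^2\right)\right]\to Q(1+a^2u).
\end{equation}
Lemma~\ref{lem:psi} gives $a^2u-Q/2=a^2\psi(v)$. Using $\ln(1+x)\ge x-x^2/2$, we conclude that
\begin{equation}
\liminf_{k\to\infty}\frac{2I(X;Y)}{Q}\ge1+a^2u-\frac Q2(1+a^2)^2\ge1+a^2\psi(v)-\frac34a^4 .
\end{equation}

\section{Proof of Lemma~\ref{lem:split}}\label{app:split}

Let $\kappa\in[K,2K]$, and generate $R_{1-1/\kappa}$ with fresh noise. The sum $J_1/\sqrt\kappa+R_{1-1/\kappa}$ equals $X+V$ plus independent standard Gaussian noise, so it has the same joint law with $X$ as $Y$ does. The two summands are conditionally independent given $X$. By data processing and~\eqref{immse},
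\begin{equation}\label{two_parts}
2I(X;Y)\le2I(X;J_1)+2I(X;R_{1-1/\kappa})\le2I(X;J_1)+(1-1/\kappa)P-\ell .
\end{equation}

Define
\begin{equation}
F(t,\kappa)=2I(X;J_t)=2I(X,V;J_t)-2I(V;\sqrt\kappa V+N|X).
\end{equation}
Apply~\eqref{gradient} to the first term with $\Xi=(X,V)$, and to the second conditionally on $X$. This gives
\begin{align}
\partial_tF&=2\beta_t+\frac{2t}{\kappa}\mmse(X|J_t),\label{dt}\\
\partial_\kappa F&=\mmse(V|J_t)-\frac{t^2}{\kappa^2}\mmse(X|J_t)-\mmse(V|X,J_t)
=\nrm{\nu_t}^2-\frac{t^2}{\kappa^2}\mmse(X|J_t).\label{dk}
\end{align}
Since $\mmse(X|J_t)\le P$, integrating~\eqref{dt} gives $F(1,\kappa)\le F(0,\kappa)+2\int_0^1\beta_t\,dt+P/\kappa$. With~\eqref{two_parts}, this proves~\eqref{split} for every $\kappa\in[K,2K]$.

We choose $\kappa$ by averaging, a common device for perturbed inference problems (see, e.g.,~\cite{Montanari}). The vector $J_t$ is a function of $Y_r$ and $tX/\sqrt\kappa+N$, so $0\le F(t,\kappa)\le(a^2+1/\kappa)P$. Integrating~\eqref{dk} gives, for each $t$,
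\begin{equation}
\int_K^{2K}\nrm{\nu_t}^2\,d\kappa\le F(t,2K)+\frac{P}{2K}\le\left(a^2+\frac1K\right)P\le\frac{2P}{K}.
\end{equation}
Integrate over $t$ and exchange the integrals. Some $\kappa\in[K,2K]$ then satisfies $\int_0^1\nrm{\nu_t}^2dt\le2P/K^2$.

\section{Proof of Lemma~\ref{lem:alone}}\label{app:alone}

By~\eqref{q_bound}, $q(1/2)\le4\ell$. Also $\int_0^{1/4}[q(\tau+a^2)-q(\tau)]\,d\tau\le a^2q(1/2)$. We may therefore fix $\tau\in[0,1/4]$ with
\begin{equation}\label{Delta}
\Delta:=q(\tau+a^2)-q(\tau)\le16a^2\ell .
\end{equation}
Write $J=J_0$, and let $R=R_\tau$ be generated with fresh noise. Since $R\to X\to Y_r\to J$ is a Markov chain,
\begin{equation}\label{chain}
I(X;J)=I(R;J)+I(Y_r;J|R)-I(Y_r;J|R,X).
\end{equation}
For the first term, \eqref{immse} gives
\begin{equation}\label{first_term}
2I(R;J)\le2I(R;Y_r)=2I(X;R)+2I(X;Y_r)-2I(X;R,Y_r)\le\int_\tau^{\tau+a^2}q\le4a^2\ell .
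\end{equation}

We write the other two terms as squared $L^2$ norms and compare them by the triangle inequality, in the spirit of the stochastic proofs of Gaussian inequalities in~\cite{Lehec}. For $\gamma\ge0$ let $O_\gamma=\sqrt\gamma\,Y_r+N'$, and define
\begin{align}
\omega_\gamma&=\bbE[Y_r|R,O_\gamma,J]-\bbE[Y_r|R,O_\gamma],\\
\zeta_\gamma&=\bbE[Y_r|R,X,O_\gamma,J]-\bbE[Y_r|R,X,O_\gamma],\\
\xi_\gamma&=\bbE[X|R,O_\gamma,J]-\bbE[X|R,O_\gamma].
\end{align}
We have $I(O_\gamma;J|R)=I(Y_r;O_\gamma|R)-I(Y_r;O_\gamma|R,J)$. By~\eqref{gradient}, its derivative in $\gamma$ is half the difference of the two MMSEs, which is $\frac12\nrm{\omega_\gamma}^2$. As $\gamma\to\infty$ it tends to $I(Y_r;J|R)$, by data processing and lower semicontinuity. The same argument applies with $X$ added to the conditioning. Thus
\begin{equation}
m_1^2:=2I(Y_r;J|R)=\int_0^\infty\nrm{\omega_\gamma}^2d\gamma,\qquad
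m_2^2:=2I(Y_r;J|R,X)=\int_0^\infty\nrm{\zeta_\gamma}^2d\gamma .
\end{equation}
Both are at most $\kappa\Pi$, because $J=\sqrt\kappa V+N$.

Given $(R,X)$, the vector $Y_r$ is Gaussian with mean $aX$ and identity covariance. Hence $\bbE[Y_r|R,X,O_\gamma]=(aX+\sqrt\gamma\,O_\gamma)/(1+\gamma)$. Taking conditional expectations of this identity given $(R,O_\gamma,J)$ and given $(R,O_\gamma)$, we obtain
\begin{equation}
\omega_\gamma=\bbE[\zeta_\gamma|R,O_\gamma,J]+\frac{a}{1+\gamma}\,\xi_\gamma .
\end{equation}
The observation $(R,O_\gamma,J)$ is a degraded version of $(R,Y_r)$, which has total SNR $\tau+a^2$. The observation $(R,O_\gamma)$ includes $R$. Therefore
\begin{equation}
\nrm{\xi_\gamma}^2=\nrm{\bbE[X|R,O_\gamma,J]}^2-\nrm{\bbE[X|R,O_\gamma]}^2\le\Delta .
\end{equation}
Since $\int_0^\infty(1+\gamma)^{-2}d\gamma=1$, Minkowski's inequality gives $m_1\le m_2+a\sqrt\Delta$. So
\begin{equation}
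m_1^2-m_2^2\le2m_1(m_1-m_2)\le2a\sqrt{\kappa\Pi\Delta}\le8a^2\sqrt{\kappa\ell\Pi},
\end{equation}
by~\eqref{Delta}. Together with~\eqref{chain} and~\eqref{first_term}, this proves the lemma.

\section{Proof of Lemma~\ref{lem:linearize}}\label{app:linearize}

We begin with~\eqref{moments}. For each $\tau$, $\bbE\tr\Gamma_\tau(X)=\mmse(X|R_\tau)\le P$, which gives the first bound. By Jensen's inequality, \eqref{immse}, and integration by parts,
\begin{equation}
\frac12\bbE\|\Gamma\|_F^2\le\frac12\int_{\tau_0}^Tw(\tau)q'(\tau)\,d\tau\le\frac{1}{(1-3/K)^2}\int_0^T(T-\tau)q'(\tau)\,d\tau\le\frac{\ell}{(1-3/K)^2}.
\end{equation}
The second bound follows, since $(1-x)^{-2}\le1+6x$ on $[0,1/2]$.

For the third, let $\hat V=\bbE[V|X,J_0]$ and $\hat Z=\bbE[Z_r|X,J_0]$. Then $H-\tilde H=\bbE[\hat VZ_r^T|X]=\bbE[\hat V\hat Z^T|X]$. A distribution with mean $m$ has relative entropy at least $\|m\|^2/2$ with respect to the standard Gaussian. Applying this to the posterior of $Z_r$ gives $\nrm{\hat Z}^2\le2I(Z_r;J_0|X)\le\kappa\Pi$. By convexity of the norm,
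\begin{equation}
\bbE\|H-\tilde H\|_*\le\bbE\left[\|\hat V\|\,\|\hat Z\|\right]\le\sqrt\Pi\sqrt{\kappa\Pi}.
\end{equation}

We turn to~\eqref{beta_bound}. Fix $t$, and put
\begin{equation}
\epsilon=t/\sqrt\kappa,\qquad \sigma=a^2+\epsilon^2\le\tau_0,\qquad W=aZ_r+\epsilon N .
\end{equation}
The vector $W$ is Gaussian with covariance $\sigma I$ and is independent of $X$. For $\tau\in[\tau_0,T]$, consider the three observations $Y_r$, $\epsilon X+N$, and $\sqrt{\tau-\sigma}\,X+N'$. Their sufficient statistic for $X$ is
\begin{equation}
R_\tau=\tau X+\sqrt\tau\,G,\qquad G=\frac{W+\sqrt{\tau-\sigma}\,N'}{\sqrt\tau}.
\end{equation}
The vector $V-\bbE[V|J_t]=U+\nu_t$ is a function of these observations. Hence
\begin{equation}\label{beta_split}
\beta_t=\bbE\left[\mu_\tau(R_\tau)^T(U+\nu_t)\right]\le\bbE\left[\mu_\tau(R_\tau)^TU\right]+\sqrt{q(\tau)}\,\nrm{\nu_t}.
\end{equation}

For each $x$, write $\mu_\tau(\tau x+\sqrt\tau\,G)=\sum_{j\ge0}f_j(x,G)$, where $f_j$ is the component of degree $j$ in the Hermite expansion in $G$. Since $\Phi_\tau$ is the Jacobian of $\mu_\tau$, Gaussian integration by parts gives $f_1(x,G)=\sqrt\tau\,\Gamma_\tau(x)G$. Mehler's formula states that
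\begin{equation}
\bbE[f_j(x,G)|Z_r,N]=(\sigma/\tau)^{j/2}f_j(x,W/\sqrt\sigma).
\end{equation}
Components of different degrees are orthogonal, so
\begin{equation}
\bbE[\mu_\tau(R_\tau)|X,Z_r,N]=f_0(X)+\Gamma_\tau(X)W+\rho_\tau,\qquad \nrm{\rho_\tau}\le\frac\sigma\tau\sqrt{q(\tau)} .
\end{equation}
Now $U$ is a function of $(X,Z_r,N)$, with $\bbE[U|X]=0$ and $\nrm U^2\le\Pi$. Therefore
\begin{equation}\label{hermite}
\bbE\left[\mu_\tau(R_\tau)^TU\right]\le\bbE\tr\left(\Gamma_\tau(X)\,\bbE[UW^T|X]\right)+\frac{2}{K\tau}\sqrt{q(\tau)\Pi}.
\end{equation}

It remains to evaluate $\bbE[UW^T|X]$. We have $N=J_0-\sqrt\kappa\,\hat V-\sqrt\kappa\,U$ and $\bbE[U|X,J_0]=0$. Thus $\bbE[UN^T|X]=-\sqrt\kappa\,\bbE[UU^T|X]$, and
\begin{equation}
\bbE[UW^T|X]=a\tilde H-t\,\bbE[UU^T|X].
\end{equation}
The matrix $\bbE[UU^T|X]-\tilde H\tilde H^T$ is the conditional covariance of $U-\tilde HZ_r$, so it is positive semidefinite. Since $\Gamma_\tau$ is also positive semidefinite, \eqref{beta_split} and~\eqref{hermite} give
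\begin{equation}\label{each_tau}
\beta_t\le\bbE\tr\left[\Gamma_\tau(X)(a\tilde H-t\tilde H\tilde H^T)\right]+\sqrt{q(\tau)}\left(\nrm{\nu_t}+\frac{2\sqrt\Pi}{K\tau}\right).
\end{equation}
Multiply~\eqref{each_tau} by $w(\tau)$ and integrate over $[\tau_0,T]$. Since $T-\tau_0\ge1/2$, \eqref{q_bound} gives $w(\tau)\sqrt{q(\tau)}\le8\sqrt\ell$. Also $\int_{\tau_0}^Td\tau/\tau\le\ln K$. This proves~\eqref{beta_bound}.

\section{Proof of Lemma~\ref{lem:matrix}}\label{app:matrix}

Let $\sigma_1\le\cdots\le\sigma_n$ and $\tilde\sigma_1\le\cdots\le\tilde\sigma_n$ be the singular values of $I-A$ and $I-B$. Put $u_i=\max\{1-\sigma_i^2,0\}$ and $\tilde u_i=\max\{1-\tilde\sigma_i^2,0\}$. Let $y_1\ge\cdots\ge y_n\ge0$ be the eigenvalues of $\Lambda$.

We first compare a determinant with a trace, as in the classical proof of Carleman's resolvent inequality. Because $A$ is strictly lower triangular, $\prod_i\sigma_i=1$ and $\sum_i\sigma_i^2=n+\|A\|_F^2$. In particular $u_i<1$. Since $x-1-\ln x\ge0$ for all $x>0$,
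\begin{equation}\label{budget}
\sum_i\eta(u_i)\le\sum_i\left(\sigma_i^2-1-\ln\sigma_i^2\right)=\|A\|_F^2 .
\end{equation}

We use two standard facts~\cite{Bhatia}. The trace of a product of symmetric matrices is at most the inner product of their decreasingly ordered eigenvalues. Hence
\begin{equation}\label{trace}
\tr\left[\Lambda(2B-BB^T)\right]=\tr\left[\Lambda\left(I-(I-B)(I-B)^T\right)\right]\le\sum_iy_i\tilde u_i .
\end{equation}
Mirsky's inequality states that $\sum_i|\sigma_i-\tilde\sigma_i|\le\|A-B\|_*$. As $\max\{1-x^2,0\}$ is $2$-Lipschitz,
\begin{equation}\label{mirsky}
\sum_i|u_i-\tilde u_i|\le2\|A-B\|_* .
\end{equation}

For $y>0$ and $0<u<1$, taking $v=\eta(u)/y$ in~\eqref{variational} gives $yu-y^2/2\le\Psi(y,\eta(u))$. This also holds if $y=0$ or $u=0$. It follows that
\begin{equation}
y_i\tilde u_i-\tfrac12y_i^2\le\Psi(y_i,\eta(u_i))+2|u_i-\tilde u_i|.
\end{equation}
Indeed, if $y_i\le2$ then replacing $\tilde u_i$ by $u_i$ changes the left side by at most $2|u_i-\tilde u_i|$, and if $y_i>2$ then the left side is negative. Sum over $i$. The superadditivity and monotonicity of $\Psi$, together with~\eqref{budget}--\eqref{mirsky}, complete the proof.

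\end{document}
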